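# A lateral inhibition neural field that stably holds four excitations, but not two or three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many local excitations can stably coexist in a one-dimensional field of binary neurons without inputs, when the lateral interaction is a Mexican hat with a single minimum on the positive axis. Two or three are unstable for every such interaction and every bias. Every number $N\ge4$ is stable for a suitable smooth interaction, even with a bias whose ratio to the critical value is arbitrarily close to one. Each fixed interaction tolerates some detuning of the bias, but no relative tolerance is valid for all of them. The interactions we construct are not differences of gaussians.

A neural implementation of Kohonen's algorithm needs a layer in which only one region can remain active. Krekelberg and Kok [5] obtain such a layer from Amari's lateral inhibition field [1] by tuning the bias to a critical value. Their argument uses the exact value, and we ask what is left of it when the tuning is slightly off. Does the shape of the interaction still guarantee a single winner, and if not, how many winners can there be?

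The literature suggests that nothing is lost. Laing and Troy [6] found that pairs of equally wide excitations are unstable for a lateral inhibition example, and their numerical searches indicated the same for other interactions of that type. Widely separated excitations repel each other [2], and stable groups have been obtained from interactions that oscillate [6, 7]. That lateral inhibition with a step activation function has no stable multi-bump states is stated as recently as [9]. In this paper we show that this is true for two and three excitations of arbitrary widths, and false for every larger number.

The field has a neuron at each point of the real axis. With bias $h$ and Heaviside function $\mathcal H$, it obeys

$$\tau\frac{\partial u(x,t)}{\partial t}=-u(x,t)+\int_{-\infty}^{\infty}w(x-y)\mathcal H[u(y,t)]\,dy+h .$$

We call $w$ a **Mexican hat** if it is even, continuously differentiable on $[0,\infty)$, and for some $d>0$ satisfies

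$$w(0)>0,\qquad w'<0\text{ on }(0,d),\qquad w'>0\text{ on }(d,\infty),\qquad w_\infty=\lim_{x\to\infty}w(x)\le0 .$$

This class includes the interaction of [5], a difference of gaussians plus a negative constant. A Mexican hat has one positive zero $a_m$, and $a_m<d$. Put $W(x)=\int_0^xw$ and $W_m=W(a_m)=\max W$. Our starting point is the following result, obtained in [5] for the interaction used there.

**Theorem 1** *If $h=-W_m$, the field has at most one local excitation, and its length is $a_m$.*

We first fix the notion of stability. For points $x_1<\dots<x_{2N}$ write $I_j=(x_{2j-1},x_{2j})$, $A=\bigcup I_j$ and $\sigma_i=(-1)^i$. For $v\in\mathbb R^{2N}$ let

$$H_w(v)=\sum_{i<j}\sigma_i\sigma_j\,w(x_j-x_i)\,(v_i-v_j)^2 .$$

**Definition 2** *An **$N$-solution** is a stationary solution $u=w*1_A+h$ that is positive on $A$, is negative outside $\bar A$ and at infinity, and has simple zeros at the $x_i$. It is **stable** if $H_w(v)>0$ for every non-constant $v$. It is **unstable** if $H_w(v)<0$ for some $v$.*

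This is the usual linear stability, expressed through the end points as in [1]. Indeed, the linearised equation is

$$\tau\,\partial_t\phi(x)=-\phi(x)+\sum_j w(x-x_j)\frac{\phi(x_j)}{p_j},\qquad p_i=|u'(x_i)|=\sum_j\sigma_i\sigma_jw(x_i-x_j).$$

The displacements $v_i=\sigma_i\phi(x_i)/p_i$ of the end points therefore satisfy $\tau p_i\dot v_i=-\frac12\,\partial H_w/\partial v_i$. Constant vectors $v$ correspond to translations.

For an interval $I$ to the left of an interval $J$, define their *attraction*

$$F(I,J)=-\int_I\int_Jw'(y-x)\,dy\,dx .$$

A stationary solution vanishes at both ends of $I_1$, so $\int_{I_1}u'=0$. The contribution of $I_1$ itself to this integral is zero because $w'$ is odd. The same holds for $I_N$, and hence

$$\sum_{j>1}F(I_1,I_j)=0,\qquad\sum_{j<N}F(I_j,I_N)=0. \tag{1}$$

We can now show that a given interaction does not need exact tuning.

**Theorem 3** *For every Mexican hat there is an $\varepsilon>0$ such that, for $h<-(1-\varepsilon)W_m$, the active region of a stationary solution is a single interval whenever it is bounded and non-empty.*

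**Proof** Otherwise there are solutions $u_n$, with biases $h_n$ satisfying $\limsup h_n\le-W_m$, whose active regions $A_n$ are bounded, non-empty and not intervals. Translate so that $\inf A_n=0$. Then $u_n(0)=0$, which gives

$$W_m+h_n=W_m-\int_{A_n}w=\int_{A_n\triangle(0,a_m)}|w| .$$

Thus $1_{A_n}\to1_{(0,a_m)}$ in $L^1_{loc}$. Since $w'$ is integrable and locally bounded, $u_n$ converges in $C^1$ on compact sets to

$$u_*(x)=W(x)+W(a_m-x)-W_m .$$

This function is positive on $(0,a_m)$, because $W$ is strictly concave there. It is negative outside $[0,a_m]$, and its slopes at its two zeros are $\pm w(0)$. For large $n$, therefore, $A_n$ consists of an interval $I$ close to $(0,a_m)$ and a non-empty open remainder at distance more than $d$ to its right. As $w'>0$ beyond $d$, the computation leading to (1) gives $\int_Iu_n'<0$. But $u_n$ vanishes at both ends of $I$. $\square$

Next we allow an arbitrary bias. Let $I$ and $J$ have lengths $a$ and $b$, and let the gap between them be $g$. If $v$ shifts $I$ by one unit and leaves $J$ fixed, the four pairs formed by an end of $I$ and an end of $J$ contribute

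$$K(I,J)=w(g+a)+w(g+b)-w(g)-w(g+a+b)$$

to $H_w(v)$. Call the two intervals *close* if $g+\max(a,b)\le d$. For close intervals, monotonicity of $w$ on $[0,d]$ gives

$$w(g+a)-w(a)+w(g+b)-w(b)<0. \tag{2}$$

**Lemma 4** *Let $w$ be a Mexican hat. If $I$ and $J$ are not close and $F(I,J)\ge0$, then $K(I,J)<0$.*

**Proof** Let $f(r)$ be the length of $\{x\in I: x+r\in J\}$. Its graph is a trapezium over $[g,g+a+b]$, with slope $1$ up to $g+\min(a,b)$ and slope $-1$ from $g+\max(a,b)$ on. We have $F=-\int fw'$ and $K=\int f'w'$.

Since $F\ge0$, we must have $g<d$. Also $d<g+\max(a,b)$, so $f(d)>0$ and $\lambda=f'(d-)/f(d)\ge0$. The ratio $f'/f$ is non-increasing on $(g,g+a+b)$. Therefore $(f'-\lambda f)w'\le0$ almost everywhere, with strict inequality where $f'=-1$. Integration gives $K+\lambda F<0$. $\square$

**Theorem 5** *For every Mexican hat and every bias, all 2-solutions and all 3-solutions are unstable.*

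**Proof** Write $F_{ij}=F(I_i,I_j)$ and $K_{ij}=K(I_i,I_j)$.

Let $N=2$. If the intervals are close, then $H_w(1,0,0,1)$ is the left side of (2). If they are not, then $F_{12}=0$ by (1), and $H_w(1,1,0,0)=K_{12}<0$ by Lemma 4.

Let $N=3$. For $x\le x_5$ put $G(x)=w(x_5-x)-w(x_6-x)$, so that $F_{j3}=\int_{I_j}G$ for $j=1,2$. The function $G$ is negative where $x_5-x\ge d$, positive where $x_6-x\le d$, and strictly increasing in between. By (1), $F_{13}+F_{23}=0$. So $G$ changes sign exactly once, at a point $z\in(x_1,x_4)$, and

$$G(x_1)<0<G(x_4).$$

If $z\ge x_2$ then $F_{13}<0$, and if $z\le x_3$ then $F_{23}>0$. In either case (1) gives $F_{12}=F_{23}=-F_{13}>0$.

If $I_1$ and $I_2$ are close, then $H_w(1,0,0,1,0,0)$ equals the left side of (2) plus $G(x_1)-G(x_4)$, and is negative. The case in which $I_2$ and $I_3$ are close follows by reflection. If neither pair is close, Lemma 4 gives

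$$H_w(0,0,1,1,0,0)=K_{12}+K_{23}<0. \qquad\square$$

For some interactions one can go on to all $N$. The next theorem applies to $(1-|x|)e^{-|x|}$ and to every Mexican hat that is a difference of two decaying exponentials plus a constant. In the latter case $\lambda$ is the smaller decay rate.

**Theorem 6** *If a Mexican hat is $C^2$ on $(0,\infty)$ and satisfies $w''+\lambda w'>0$ there for some constant $\lambda$, then every $N$-solution with $N\ge2$ is unstable.*

**Proof** By (1),

$$H_w(1,1,0,\dots,0)=-\int_{I_1}\int_{A\setminus I_1}w''(y-x)\,dy\,dx<\lambda\int_{I_1}\int_{A\setminus I_1}w'(y-x)\,dy\,dx=0. \qquad\square$$

For general Mexican hats, Theorem 5 cannot be extended to any larger $N$. To prove this we first reduce the problem to step functions, and to conditions at the end points only.

**Definition 7** *An **$N$-frame** consists of points $x_1<\dots<x_{2N}$ and an even step function $k$ with finitely many jumps, such that:*

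1. *$k$ is non-increasing on $[0,1]$ and non-decreasing on $[1,\infty)$, with no jump at $0$, at $1$, or at any distance $x_j-x_i$;*
2. *$k*1_A$ has the same value at all the $x_i$;*
3. *$H_k(v)>0$ for every non-constant $v$.*

**Lemma 8** *Let $N\ge2$, and suppose there is an $N$-frame with $k=w_\infty\le0$ at large distances. Then for every $\varepsilon>0$ there is a smooth Mexican hat with limit $w_\infty$ that has a stable $N$-solution at a bias with $-W_m<h<-(1-\varepsilon)W_m$.*

**Proof** Let $-h_0$ be the common value in condition 2, and consider

$$\mathcal E_k(x_1,\dots,x_{2N})=-\tfrac12\int_A\int_Ak(x-y)\,dx\,dy-h_0|A| .$$

Its partial derivatives are $-\sigma_i\big((k*1_A)(x_i)+h_0\big)$, and its Hessian form is $H_k$. With $x_1$ held fixed, the frame is thus a non-degenerate local minimum.

Convolve $k$ with a smooth even probability density supported in $[-\zeta,\zeta]$, and add $\zeta(1-3x^2)e^{-3x^2/2}$. Call the result $k_\zeta$. The added term has derivative $9\zeta x(x^2-1)e^{-3x^2/2}$. For small $\zeta$ we therefore have $k_\zeta'<0$ on $(0,1)$ and $k_\zeta'>0$ on $(1,\infty)$.

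No distance between end points lies at a jump of $k$. Hence $\mathcal E_{k_\zeta}\to\mathcal E_k$ in $C^2$ near the frame as $\zeta\to0$. For small $\zeta$ there is then a nearby non-degenerate minimum of $\mathcal E_{k_\zeta}$ with the same $x_1$. By translation invariance it is a critical point in all the variables. Fix such a $\zeta$, and let $x_i$ and $A$ now refer to this minimum. Then $u_0=k_\zeta*1_A+h_0$ vanishes at every $x_i$, and $H_{k_\zeta}$ is positive on non-constant vectors.

It remains to obtain the right signs away from the end points. Let $\ell<1$ be less than half the smallest distance between them. Choose a smooth even function $\chi\ge0$, non-increasing on $[0,\infty)$, with support in $(-\ell,\ell)$ and integral $2$. The function $\psi=\chi*1_A-1$ is positive on $A$, negative outside $\bar A$, and equal to $-1$ far away. Its zeros $x_i$ are simple, so $u_0/\psi$ is bounded. For large $S$, therefore, $u_0+S\psi$ is an $N$-solution for the Mexican hat and bias

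$$w=k_\zeta+S\chi,\qquad h=h_0-S .$$

It is stable because $H_w=H_{k_\zeta}$.

Finally, $k_\zeta<0$ beyond $1$, so $W_m=S+O(1)$ and $h/W_m\to-1$ as $S\to\infty$. Theorem 3 shows that $h>-W_m$. $\square$

The construction of frames borrows the picture of cables and struts from the theory of tensegrities [3]. A downward jump of $k$ just below the distance between the outer ends of two intervals acts as a cable between those ends. An upward jump just above the distance between their inner ends acts as a strut. The Mexican hat shape requires every cable to be shorter than every strut.

**Lemma 9** *For every $N\ge4$ and $w_\infty\le0$ there is an $N$-frame with $k=w_\infty$ at large distances.*

**Proof** *The intervals and the step function.* Put $n=N-3$ and $P=1/(100n^3)$. For $0<a<1/(100n)$ define

$$c=\frac a{4n},\qquad\gamma=\frac{Pc}2,\qquad b=a+\frac\gamma2=\beta a,\quad\text{where }\beta=1+\frac P{16n}.$$

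For $0.82<g<0.85$, the $N$ intervals are

$$L=(-1-g-a,\,-1-g),\qquad C=(-1,0),\qquad B=(\tfrac23,\tfrac23+b),$$

$$O_j=(r_j,r_j+c),\qquad r_j=1+\frac{j-1}{5n},\qquad1\le j\le n .$$

We write $I^-$ and $I^+$ for the left and right ends of an interval $I$. Let $M,R\ge1$ and $y,Q,Z>0$ be further parameters. Put $M_1=M$ and $M_j=\beta P$ for $j\ge2$, and define

$$t_j=O_j^+-B^--\frac c2,\qquad s_0=B^--L^++\delta_0,\qquad s_j=O_j^--L^++\delta_j,$$

$$\delta_0=\frac{b-n\gamma}R,\qquad\delta_1=\frac\gamma{2M},\qquad\delta_j=\frac\gamma{M_j}\quad(j\ge2).$$

Note that $0<\delta_0<a$, and $0<\delta_j<c$ for $j\ge1$. On $[0,\infty)$ we take

$$k=w_\infty+Zk_0+Qk_1+Rk_2+k_3+k_4+Pk_5,$$

where

$$k_0=-1_{[0,10)},\qquad k_1=-1_{(1-y/Q,\;1+\gamma/(2Q))},\qquad k_2=1_{(s_0,10)},$$

$$k_3=\sum_{j=1}^nM_j1_{(s_j,10)},\qquad k_4=1_{[0,9/10)},\qquad k_5=\sum_{j=1}^n1_{[0,t_j)} .$$

We require $Z>R+\sum M_j$, and $Q$ so large that $k_1$ is supported within $c/2$ of $1$. Then $k$ has the monotonicity in condition 1. The jumps lie as follows relative to the distances between end points.

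- Of the four distances between $B$ and $O_j$, only the longest exceeds $t_j$. Those between $B$ and $O_i$ lie below $t_j$ for $i<j$ and above it for $i>j$. Moreover $1/3<t_j<0.54$, while distances among the $O_i$ are below $1/5$.
- Of the four distances between $L$ and $B$, only the shortest lies below $s_0$. The same holds for $L$, $O_j$ and $s_j$. These $n+1$ groups of four occupy disjoint ranges in $(2.4,10)$, and all other distances are below $2.2$.
- The ends within $9/10$ of $C^-$, other than itself, are $L^\pm$. For $C^+$ they are $B^\pm$.
- Only the pairs $(C^-,C^+)$ and $(C^+,O_1^-)$ have their distance in the support of $k_1$. Both distances equal $1$.

No distance lies at a jump, so condition 1 holds.

*The values at the end points.* Put

$$E=b+nc,\qquad T=\sum_jt_j,\qquad X=c\sum_j(n-j+1)M_j,\qquad Y=P\sum_j(b+jc).$$

Let $\iota_1=\gamma/2$, and $\iota_j=0$ for $j\ge2$. The term $w_\infty+Zk_0$ contributes equally to $k*1_A$ at all ends. The other contributions are found by measuring the part of $A$ in each range of distances:

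| end | $Qk_1$ | $Rk_2$ | $k_3$ | $k_4$ | $Pk_5$ |
|---|---|---|---|---|---|
| $L^-$ | $-y-\gamma/2$ | $RE$ | $X$ | $9/10-g$ | $nPa$ |
| $L^+$ | $-y-\gamma/2$ | $RE-b+n\gamma$ | $X-n\gamma+\gamma/2$ | $9/10-g+a$ | $nPa$ |
| $C^-$ | $-y$ | $0$ | $0$ | $9/10+a$ | $PT$ |
| $C^+$ | $-y-\gamma/2$ | $0$ | $0$ | $9/10+b$ | $PT$ |
| $B^-$ | $-y-\gamma/2$ | $Ra-b+n\gamma$ | $0$ | $7/30+E$ | $Y-n\gamma$ |
| $B^+$ | $-y-\gamma/2$ | $Ra$ | $0$ | $7/30+E-b$ | $Y$ |
| $O_j^-$ | $-\iota_j$ | $Ra$ | $Ma+(j-1)Pb-\gamma+\iota_j$ | $E$ | $nPE-(j-1)Pb$ |
| $O_j^+$ | $0$ | $Ra$ | $Ma+(j-1)Pb$ | $E$ | $nPE-(j-1)Pb-\gamma$ |

Since $b=a+\gamma/2$, the two rows of each interval have equal sums. The sum for $O_j$ does not depend on $j$. Condition 2 thus reduces to three equations, obtained by comparing $B$ with $O_1$, $B$ with $C$, and $L$ with $C$:

$$\begin{aligned}y&=\tfrac7{30}+\big[\,Y-b+\gamma/2-Ma-nPE\,\big],\\ Ra&=\tfrac23+PT+\big[\,b-nc-Y\,\big],\\ g&=(\beta+\tfrac14)Ra-PT+\big[\,X+nPa-b\,\big].\end{aligned} \tag{3}$$

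Neither $T$ nor the brackets involve $y,R,g,Q$ or $Z$. So (3) defines $y$, $R$ and $g$ in turn. For fixed $M$ the brackets are $O(a)$, and $0<PT<0.006$. For small $a$ we therefore get $y>0$ and $0.82<g<0.85$. Furthermore $R\to\infty$ as $a\to0$.

*The quadratic form.* Regard $v$ as a function on the end points. Put $m_I=v(I^+)-v(I^-)$ and $m=m_B+\sum_jm_{O_j}$. The sum of $\sigma_i\sigma_j(v_i-v_j)^2$ over all pairs of ends of a family of intervals is $-(\sum_Im_I)^2$. The four pairs joining $I$ to $J$ contribute $-2m_Im_J$. Writing $H_i$ for $H_{k_i}$, we obtain from the positions of the jumps

$$\begin{aligned}
H_0&=(m_L+m_C+m)^2,\\
H_1&=m_C^2+\big(v(C^+)-v(O_1^-)\big)^2,\\
H_2&=\big(v(L^+)-v(B^-)\big)^2-2m_Lm,\\
H_3&=\sum_jM_j\Big[\big(v(L^+)-v(O_j^-)\big)^2-2m_L\sum_{i\ge j}m_{O_i}\Big],\\
H_4&=\big(v(L^-)-v(C^-)\big)^2-\big(v(L^+)-v(C^-)\big)^2\\
&\quad+\big(v(B^+)-v(C^+)\big)^2-\big(v(B^-)-v(C^+)\big)^2-m_L^2-m^2,\\
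H_5&=\sum_j\Big[\big(v(B^-)-v(O_j^+)\big)^2+2m_B\sum_{i>j}m_{O_i}-m_L^2-m^2\Big].
\end{aligned}$$

These forms do not depend on $a,g,y,R,Q$ or $Z$, and

$$H_k=(Z-w_\infty)H_0+QH_1+RH_2+H_3+H_4+PH_5 .$$

Adding a constant to $v$ changes nothing, so it suffices to make $H_k$ positive definite on $V=\{v: v(L^+)=0\}$. We pass through a chain of subspaces.

- Let $V_0\subset V$ be the null space of $H_0$.
- Let $V_1\subset V_0$ be the null space of $H_1$. On $V_1$ we have $m=-m_L$, so $H_2=v(B^-)^2+2m_L^2\ge0$.
- Let $V_2\subset V_1$ be the null space of $H_2$. On $V_2$ we have $H_3=Mv(O_1^-)^2+\beta P\sum_{j\ge2}v(O_j^-)^2$.
- Let $V_3\subset V_2$ be given by $v(O_1^-)=0$.

On $V_3$ we have $m=0$, and $v$ vanishes at $L^\pm$, $C^\pm$, $B^-$ and $O_1^-$. Put $q=\sum_j\big(v(O_j^-)^2+v(O_j^+)^2\big)$. By the Cauchy–Schwarz inequality, on $V_3$,

$$H_3+H_4+PH_5\ \ge\ m_B^2+Pq+2Pm_B\sum_i(i-1)m_{O_i}\ \ge\ m_B^2+Pq-2P|m_B|\sqrt{2n^3q}.$$

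The last expression is positive for non-zero $v\in V_3$, because $2n^3P<1$.

*The choice of parameters.* We use the following standard fact [4]. If a quadratic form $U$ on a finite-dimensional space is non-negative, and a second form $U'$ is positive definite on the null space of $U$, then $tU+U'$ is positive definite for all large $t$. We apply it four times.

1. Choose $M$ so large that $H_3+H_4+PH_5$ is positive definite on $V_2$.
2. Choose $a$ so small that (3) gives admissible $y,g,R$, with $R$ large enough that adding $RH_2$ makes the form positive definite on $V_1$.
3. Choose an admissible $Q$ so large that adding $QH_1$ makes it positive definite on $V_0$.
4. Choose an admissible $Z$ so large that $H_k$ is positive definite on $V$.

The last two choices do not affect (3). Conditions 2 and 3 therefore hold together. $\square$

This brings us to the main theorem.

**Theorem 10** *Let $N\ge1$. A Mexican hat and a bias with a stable $N$-solution exist if and only if $N=1$ or $N\ge4$. Given $N\ge4$, $w_\infty\le0$ and $\varepsilon>0$, the Mexican hat can be chosen smooth and with limit $w_\infty$, and the bias can be chosen with*

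$$-W_m<h<-(1-\varepsilon)W_m .$$

**Proof** The case $N=1$ is due to Amari [1]. Take an interval of length $a$ slightly larger than $a_m$, and $h=-W(a)$. Then $H_w=-w(a)(v_1-v_2)^2$ with $w(a)<0$. Theorem 5 excludes $N=2$ and $N=3$. Lemmas 8 and 9 give the rest. $\square$

The solutions constructed for $N\ge4$ are also stable for the nonlinear equation. Consider the space of bounded functions with bounded continuous derivative. Near one of these solutions the zeros $x_j(u)$ depend on $u$ in a $C^1$ way, by the implicit function theorem. So does the right side of the field equation, which equals $-u+h+\sum_j\sigma_jW(x_j(u)-\cdot\,)$. Its derivative is minus the identity plus an operator of finite rank. By the computation after Definition 2, the spectrum consists of an algebraically simple eigenvalue $0$, belonging to the curve of translates, and finitely many negative numbers. For a $C^1$ vector field with such a curve of equilibria, every solution starting close enough stays close and converges exponentially to a point of the curve [8, Theorem 2.1]. After a small disturbance the field therefore returns to the same $N$ excitations, possibly shifted.

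In conclusion, the Mexican hat shape does not by itself select a single winner. The exact tuning of [5] can be relaxed for each interaction separately, but by no fixed percentage for the whole class. When a finite group of excitations is stable, it has at least four members, so the failure cannot be seen by studying pairs or triples. Our interactions depend on $N$ and $\varepsilon$, and they have a narrow central peak and several shoulders on their monotone flanks. For a difference of gaussians, Theorem 5 excludes two or three stable excitations at every bias, and Theorem 3 excludes all $N\ge2$ near the critical bias. We have not decided whether it can hold four or more at other biases.
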